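# Sparse Portfolios Are Minimax in Every Market

Claude

*Autonomous unpublished manuscript*

**Abstract**

The statistical case for sparse portfolios rests on upper bounds, which leave open whether a dense rule could do far better. We prove converses for Gaussian returns with an arbitrary covariance matrix, assuming only that the efficient portfolio has bounded gross exposure. The estimation–efficiency frontier is the best attainable sum of efficiency, selection and allocation costs. It equals the minimax loss over all portfolio rules up to a factor of order $\log\log\log N$, and this factor is sharp. The number of holdings needed is governed by one quantity, $d\approx$ sample size $\times$ minimax loss. Holding $k\gg d$ assets raises the minimax loss by a fraction of order at most $d/k$, while fewer than $d/(\log N)^{1+o(1)}$ assets never suffice. Any rule with bounded gross exposure can be made sparse in polynomial time, without knowledge of the covariance matrix.

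**Keywords:** Portfolio choice; sparse portfolios; estimation risk; minimax optimality; subset selection.

**JEL classification:** G11, C44, C55, C58.

## 1 Introduction

An investor who limits the number of her positions gives up diversification in exchange for an easier estimation problem. Shrinkage, factor methods and Bayesian rules offer similar exchanges without excluding any asset. To justify sparsity, one must therefore compare it with every other use of the same data. *Can sparse selection match the best of all portfolio rules, and how many holdings does it need?*

Portfolio constraints have long been understood to reduce estimation risk (Jagannathan and Ma, 2003; Brodie et al., 2009; Fan et al., 2012). Chen, Deng, Quaini and Yuan (2026), henceforth CDQY, make this precise for sparsity. They split the loss of a $k$-asset rule into efficiency, selection and allocation components. With $N$ assets and $T$ observations, they bound the last two by $\sqrt{k\log N/T}$. Under a factor model of strength $\zeta$, they bound the first by $N^{1-\zeta}/k$. Balancing the bounds suggests that $k$ should grow like $T^{1/3}$. These results do not say how close the frontier is to what the data allow, or what happens without a factor model.

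**Preview of results.** We place no condition on the covariance matrix, and the efficient portfolio may be fully dense. Let $R_T$ be the minimax loss over all rules when the efficient portfolio has bounded gross exposure, and put $d=1+TR_T$. Let $\Phi^*$ be the smallest sum of efficiency, selection and allocation costs over all menus of asset subsets. Theorem 1 states that in every market

$$c\,\frac dT\;\le\;\Phi^*\;\le\;C\,\frac dT\,\log\log\log N,$$

with universal constants. Theorem 2 shows that the triple logarithm cannot be improved.

Theorem 3 concerns cardinality. Once $k\ge Cd$, the minimax loss among rules holding $k$ assets satisfies

$$R_T\;\le\;R_{T,k}\;\le\;R_T+C\,\frac dk\cdot\frac dT .$$

Sparsity is therefore asymptotically free, including the leading constant. Conversely, $d/(\log N)^{1+o(1)}$ holdings are necessary. Theorems 4 and 5 give rules that do not use the true covariance matrix.

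The three-term upper bound is classical in model selection (Barron et al., 1999), and our contribution is its converse for subsets of assets. Minimax rates over $\ell_1$ balls are known under conditions on the design (Donoho and Johnstone, 1994; Raskutti et al., 2011). For general convex sets they are determined by metric entropy (Yang and Barron, 1999; Neykov, 2023), through estimators that need not be sparse.

Two papers are closest to ours. Zhang (2013) attains the minimax risk over $\ell_1$ balls on every design, up to a factor logarithmic in $N$, using an unrestricted subspace. Li and Siegel (2024) bound the error of greedy sparse approximation by the global entropy numbers of the convex hull. The minimax loss depends on local entropy, which can be much smaller. Our main step is to show that hedging with a few individual assets closes the gap between the two, at a cost whose worst-case order is exactly a triple logarithm. Borrowed techniques are credited where they are used.

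Section 2 defines the frontier. Section 3 compares it with the minimax loss and derives the number of holdings. Section 4 treats an unknown covariance matrix, and Section 5 concludes. Proofs are in Appendix B.

## 2 Framework and Sparse Portfolio Rules

### 2.1 Framework

Excess returns $r_1,\dots,r_T$ are independent $\mathcal N(\mu,\Sigma)$ vectors in $\mathbb R^N$, with $\Sigma$ positive definite. Their sample moments are $\widehat\mu$ and $\widehat\Sigma$. With risk aversion normalized to one, the efficient portfolio is $w_*=\Sigma^{-1}\mu$. Write $\theta(w)$ for the Sharpe ratio of $w$, put $\theta^*=\theta(w_*)$, and let $\theta_A$ be the best Sharpe ratio attainable with the assets in $A\subset[N]$.

Put $\|h\|_\Sigma^2=h^\top\Sigma h$. Our loss is $\mathcal L(w)=\|w-w_*\|_\Sigma^2$, which is twice the shortfall in mean–variance utility. It is tied to Sharpe ratios by

$$\theta^{*2}-\theta(w)_+^2=\min_{a\ge0}\mathcal L(aw),\qquad \theta^{*2}-\theta_A^2=\min_{\operatorname{supp}(w)\subset A}\mathcal L(w).\tag{1}$$

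**Assumption 1** (Bounded gross exposure). *The efficient portfolio lies in a closed convex set $\mathcal W$ with*

$$\{w\ge0:\|w\|_1\le G\}\subset\mathcal W\subset\{w:\|w\|_1\le G\}.$$

This covers long-only and long–short markets, and $G$ may depend on $N$ and $T$. The analysis of the $\ell_1$ rule in CDQY begins by deriving such a bound, with $G$ of order $N^{(1-\zeta)/2}$. We maintain Assumption 1 throughout. The letters $c,C$ denote positive universal constants.

For a given $\Sigma$, define

$$R_T=\inf_{\widehat w}\sup_{w_*\in\mathcal W}\mathbb E\,\mathcal L(\widehat w),\qquad d=1+TR_T .$$

The infimum is over all rules, including dense rules, randomized rules and rules that know $\Sigma$. Let $R_{T,k}$ be the same infimum over rules with $\|\widehat w\|_0\le k$.

**Remark 1** (Sharpe-ratio loss). The minimax value $R_T'$ of $\theta^{*2}-\theta(\widehat w)_+^2$ satisfies $R_T'\le R_T\le2R_T'+2/T$. The first inequality follows from (1). Estimating the scale of $\widehat w$ from $T$ further observations gives $R_{2T}\le R_T'+1/T$. Dividing $\widehat\mu$ by $\sqrt2$ and using $\mathcal W/\sqrt2\subset\mathcal W$ gives $R_T\le2R_{2T}$. Either loss therefore defines the same $d$ up to a constant factor.

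### 2.2 Menus and the Frontier

A *menu* $\mathcal A$ is a nonempty family of nonempty subsets of $[N]$. Let $k(\mathcal A)$ be the size of its largest member. Given a covariance input $S$, the rule $\widehat w_{\mathcal A}$ maximizes $w^\top\widehat\mu-\frac12w^\top Sw$ over portfolios supported on a member of $\mathcal A$. The cardinality-constrained rule of CDQY uses all $k$-subsets and $S=\widehat\Sigma$.

The three costs of a menu add up to

$$\Phi(\mathcal A)=\underbrace{\sup_{w_*\in\mathcal W}\min_{A\in\mathcal A}\big(\theta^{*2}-\theta_A^2\big)}_{\text{Efficiency: }\Delta(\mathcal A)}+\underbrace{\frac{\log|\mathcal A|}{T}}_{\text{Selection}}+\underbrace{\frac{k(\mathcal A)}{T}}_{\text{Allocation}} .\tag{2}$$

The best point of the frontier is $\Phi^*=\min_{\mathcal A}\Phi(\mathcal A)$.

## 3 The Frontier in Arbitrary Markets

### 3.1 Estimation Risk

A standard argument shows that (2) is attainable.

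**Proposition 1** (Loss of a menu rule). *Let $w_*\in\mathcal W$.*

*(a) If $S=\Sigma$, then $\mathbb E\mathcal L(\widehat w_{\mathcal A})\le C\Phi(\mathcal A)$.*

*(b) If $S=\widehat\Sigma$, $x\ge1$ and $k(\mathcal A)+\log|\mathcal A|+x\le cT$, then with probability at least $1-e^{-x}$,*

$$\mathcal L(\widehat w_{\mathcal A})\le C(1+\theta^{*2})\big(\Phi(\mathcal A)+x/T\big).$$

### 3.2 Redundancy without a Factor Model

Regress every asset on a set of at most $l$ assets and record the largest residual volatility. Let $\rho_l$ be the minimum of this number over such sets.

**Proposition 2** (Redundancy and the minimax loss).

$$c\min_{l\ge1}\big\{l+G\rho_l\sqrt T\big\}\le d\le C\min_{l\ge1}\big\{l+G\rho_l\sqrt{T\log 2N}\big\}.$$

This is a version of the width bounds of Zhang (2013) with subspaces spanned by assets. Dalalyan et al. (2017) use similar residual volatilities for the lasso. The left inequality explains why no factor model is needed. If any rule performs well, then about $d$ assets already act as factors for all the others.

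### 3.3 The Frontier and the Minimax Loss

Put $\ell_N=\max\{1,\log\log\log(16N)\}$.

**Theorem 1** (Optimality of the frontier). *For all $N$, $T$, $\Sigma$ and $\mathcal W$,*

$$c\,d/T\le\Phi^*\le C\,\ell_N\,d/T .$$

*More precisely, some menu has $\Delta(\mathcal A)\le Cd/T$ and $k(\mathcal A)+\log|\mathcal A|\le C\ell_Nd$.*

Thus no form of shrinkage or factor estimation improves on the best menu by more than a factor of order $\ell_N$ in the worst case over $\mathcal W$, apart from an additive $1/T$. This remaining factor in the comparison cannot be removed.

**Theorem 2** (Sharpness). *For all $N$, $T$ and $G$ there is a positive definite $\Sigma$ such that, for $\mathcal W=\{w:\|w\|_1\le G\}$,*

$$\Phi^*\ge c\,\ell_N\,d/T .$$

The example has nested sectors with rapidly increasing numbers of subsectors, together with common factors. The theorem concerns the sum (2). It does not assert that every sparse rule pays the factor $\ell_N$, and the next result shows that some do not.

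### 3.4 Optimal Portfolio Complexity and Comparative Statics

Put $\Lambda_N=\log(2N)\,(\log\log 16N)^{10}$.

**Theorem 3** (Number of holdings). *For all $N$, $T$, $\Sigma$ and $\mathcal W$:*

*(a) if $k\ge Cd$, then $R_{T,k}\le R_T+C\,d^2/(Tk)$;*

*(b) if $1\le k\le c\,d/\log 2N$, then $R_{T,k}\ge c\,d^2/(Tk\Lambda_N)$.*

*In particular, $k^*=\min\{k\ge1:R_{T,k}\le2d/T\}$ satisfies $c\,d/\Lambda_N\le k^*\le Cd$.*

When $TR_T\ge1$, part (a) gives $R_{T,k}/R_T\to1$ as $k/d\to\infty$, uniformly over markets.

**Remark 2** (Both ends occur). Let $\Sigma=I$ and let $\mathcal W$ be the unit $\ell_1$ ball. If $N=\lceil\sqrt T\rceil$, then $d\asymp\sqrt T$. Equal weights on $2k\le N$ assets show that $R_{T,k}\ge1/(4k)$, so $k^*\asymp d$.

If $N=T$, then $d\asymp\sqrt{T\log N}$ (Donoho and Johnstone, 1994). Lemma 3 below gives $R_{T,k}\le R_T+2/(k-1)$, so $k^*\le Cd/\log N$. The range in Theorem 3 is therefore exact up to powers of $\log\log N$.

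**Remark 3** (Scaling laws). Suppose asset variances are bounded and $\lambda_{\min}(\Sigma)$ is bounded below, as in an approximate factor model with bounded loadings. Then $\rho_l\asymp1$ for $l<N$. With $G\asymp N^{(1-\zeta)/2}$, Proposition 2 and Theorem 3 give, up to logarithms,

$$k^*\approx\min\big\{N,\sqrt{N^{1-\zeta}T}\big\}.$$

The minimax cardinality thus grows like $T^{1/2}$, faster than the $T^{1/3}$ obtained by balancing upper bounds. If instead $\rho_l\asymp l^{-a}$, the exponent is $1/(2+2a)$.

## 4 Implementation without the Covariance Matrix

A dense portfolio can be thinned by random trades that leave its return unchanged on $m=\min\{T,\lfloor k/2\rfloor\}$ past dates. Each trade closes a position with probability at least one half. Lemma 3 specifies the trades.

**Theorem 4** (Every rule has a sparse counterpart). *Let $\widehat w$ be any rule with $\|\widehat w\|_1\le G$, and let $\min\{k,T\}\ge C(d+\log N)$. There is a randomized algorithm that uses only $\widehat w$, $k$ and the observed returns, and takes an expected polynomial number of arithmetic operations. Its output $\widetilde w$ has at most $k$ holdings and the same gross exposure as $\widehat w$, and opens or reverses no position. For every $\mu\in\mathbb R^N$,*

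$$\mathbb E\mathcal L(\widetilde w)\le\mathbb E\mathcal L(\widehat w)+C\,d^2/(Tk).$$

The menu can also be learned. Let $\widehat\Sigma_1$ be the sample covariance of the first half of the data. By (1), $\Delta(\mathcal A)$ is a squared distance in the norm $\|\cdot\|_\Sigma$. Let $\widehat{\mathcal A}$ minimize (2) with $\widehat\Sigma_1$ in place of $\Sigma$. Let $\widehat w$ be the menu rule for $\widehat{\mathcal A}$, computed from the sample moments of the second half. Its only input besides the data is $\mathcal W$.

**Theorem 5** (A feasible frontier). *If $w_*\in\mathcal W$, $x\ge1$ and $\Phi^*\log 2N+x/T\le c$, then with probability at least $1-2e^{-x}$,*

$$\theta^{*2}-\theta(\widehat w)_+^2\le\mathcal L(\widehat w)\le C(1+\theta^{*2})\,\frac{\ell_Nd+x}{T}.$$

## 5 Concluding Remarks

Under bounded gross exposure, the tradeoff between efficiency, selection and allocation describes the statistical limit of portfolio choice for every covariance matrix, up to a sharp triple logarithm. Up to logarithms, the required number of holdings is the sample size times the unavoidable loss.

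These statements assume Gaussian returns and are minimax over $\mathcal W$. An investor who knows more, for instance that factor pricing is exact, may do better with a dense rule. The constants are not optimized, and we have no efficient algorithm for the menu in Theorem 5.

## References

Artstein, S., Milman, V. and Szarek, S. (2004). Duality of metric entropy. *Annals of Mathematics* 159.

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields* 113.

Brodie, J., Daubechies, I., De Mol, C., Giannone, D. and Loris, I. (2009). Sparse and stable Markowitz portfolios. *PNAS* 106.

Chen, J., Deng, G., Quaini, A. and Yuan, M. (2026). The estimation–efficiency frontier in sparse portfolios. Working paper.

Dalalyan, A., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23.

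Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

Donoho, D. and Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99.

Fan, J., Zhang, J. and Yu, K. (2012). Vast portfolio selection with gross-exposure constraints. *JASA* 107.

Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Review* 53.

Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS* 35.

Jagannathan, R. and Ma, T. (2003). Risk reduction in large portfolios. *Journal of Finance* 58.

Li, Y. and Siegel, J. (2024). Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*; arXiv:2304.13332.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28.

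Milman, V. and Szarek, S. (2000). A geometric lemma and duality of entropy numbers. *Lecture Notes in Mathematics* 1745.

Neumayer, S. and Ullrich, T. (2026). A sharp bound for sampling widths in the uniform norm. arXiv:2609.15556.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory* 69.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* 57.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

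Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.

Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Annals of Statistics* 41.

## A Notation and Standard Facts

We write $|x|$ for the Euclidean norm, $B$ for its unit ball and $g$ for a standard Gaussian vector. The orthogonal projection onto a subspace $E$ is $P_E$, and $\|\cdot\|_F$ is the Frobenius norm. A set is *$s$-separated* if its pairwise distances exceed $s$. The Gaussian width of a set $X$ is $\omega(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle$.

We use the following facts. For (F1)–(F4) see Vershynin (2018). Fact (F5) follows by integrating Proposition 10.4 of Halko et al. (2011).

- **(F1)** If $X\subset rB$, then $\sup_X\langle g,x\rangle$ has variance at most $r^2$, and $\omega(X)\le r\sqrt{2\log|X|}$. Linear contractions do not increase $\omega$.
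- **(F2)** (Sudakov) An $s$-separated subset of $X$ has at most $\exp(C\omega(X)^2/s^2)$ points. (Dudley) If $X\subset rB$ is covered by $n(s)$ balls of radius $s$, then $\omega(X)\le C\int_0^r\sqrt{\log n(s)}\,ds$.
- **(F3)** Let $V$ be a subspace of dimension $q$, let $x\ge1$, and suppose $\eta=C\sqrt{(q+x)/T}\le1$. With probability at least $1-e^{-x}$, all $h,h'\in V$ satisfy $|h^\top(\widehat\mu-\mu)|\le\eta\|h\|_\Sigma$ and $|h^\top(\widehat\Sigma-\Sigma)h'|\le\eta\|h\|_\Sigma\|h'\|_\Sigma$. Also, the maximum of $n$ chi-squared variables, each with at most $q$ degrees of freedom, has mean at most $C(q+\log n)$.
- **(F4)** (Two-sided Chevet inequality) If $\Omega$ is a standard Gaussian matrix with $n$ rows and $X\subset B$, then $\mathbb E\sup_{|a|=1}\big|\sup_{x\in X}\langle a,\Omega x\rangle-\omega(X)\big|\le C\sqrt n$.
- **(F5)** If $\Omega$ is an $m\times l$ standard Gaussian matrix with $m\ge2l+4$, then $\mathbb E\|(\Omega^\top\Omega)^{-1}\|_{\rm op}\le C/m$.

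Put $K_0=\Sigma^{1/2}\mathcal W$ and $K_1=\operatorname{conv}\{\pm G\Sigma^{1/2}e_i\}$. Assumption 1 gives

$$K_0\subset K_1\subset K_0-K_0\subset2K_1 .$$

By sufficiency, $R_T$ is the minimax squared error for estimating $x\in K_0$ from $x+g/\sqrt T$. This defines $R_t$ for all real $t>0$. The proof of Proposition 1(a) applies to real $t$ as well.

We say that a set $K$ has *complexity $D$* if the following holds for every image $Q$ of $K$ under a linear contraction: for all $r\ge s\ge1$, an $s$-separated subset of $Q\cap rB$ has at most $(2r/s)^D$ points. This property passes to subsets and to orthogonal projections.

## B Proofs

### B.1 Estimation Risk and Redundancy

*Proof of Proposition 1.* Let $V_A$ be the span of $w_*$ and the $e_i$ with $i\in A$. Suppose that for all $A\in\mathcal A$ and $h\in V_A$,

$$\tfrac12\|h\|_\Sigma^2\le h^\top Sh\le2\|h\|_\Sigma^2,\qquad|h^\top(\widehat\mu-Sw_*)|\le\xi\|h\|_\Sigma .$$

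The objective at $w_*+h$, minus its value at $w_*$, is $h^\top(\widehat\mu-Sw_*)-\frac12h^\top Sh$. Compare $\widehat h=\widehat w_{\mathcal A}-w_*$ with the best feasible approximation of $w_*$. Writing $\Delta=\Delta(\mathcal A)$, we get

$$\xi\|\widehat h\|_\Sigma-\tfrac14\|\widehat h\|_\Sigma^2\ge-\xi\sqrt\Delta-\Delta .$$

Hence $\|\widehat h\|_\Sigma^2\le C(\Delta+\xi^2)$.

In case (a), $T\xi^2$ can be taken to be a maximum of $|\mathcal A|$ chi-squared variables with at most $k(\mathcal A)+1$ degrees of freedom. In case (b), write $\widehat\mu-\widehat\Sigma w_*=(\widehat\mu-\mu)-(\widehat\Sigma-\Sigma)w_*$ and note that $\|w_*\|_\Sigma=\theta^*$. Both claims follow from (F3), with a union bound in case (b). □

**Lemma 1** (A small minimax loss limits complexity). *Let $t>0$, $d'\ge1+tR_t$ and $\epsilon=80\sqrt{d'/t}$. Put $v_i=G\Sigma^{1/2}e_i/\epsilon$ and $K=K_1/\epsilon$. There is an integer $D\in[d',Cd']$ such that:*

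*(a) $K$ has complexity $D$;*

*(b) for some $I\subset[N]$ with $\log(2|I|)\le D$, the set $K^\flat=\operatorname{conv}\{\pm v_i:i\in I\}$ satisfies $K\subset2K^\flat+B$.*

*Proof.* We combine Fano's inequality with Ruzsa's covering argument. Let $\delta=\epsilon/20$. Choose a maximal $F\subset K_0$ such that no difference of distinct elements lies in $\frac18(K_0-K_0)+\delta B$. Choose a maximal $8\delta$-separated set $Y\subset K_0$.

The $|F||Y|$ points $(8f+y)/9$ lie in $K_0$ and are $8\delta/9$-separated. Since $|Y|$ balls of radius $8\delta$ cover $K_0$, one ball contains $|F|$ of these points.

Some estimator has risk at most $d'/t=\delta^2/16$. By Markov's inequality, it identifies the true point among these $|F|$ with error probability below $1/2$. The mutual information is at most $t(8\delta)^2/2=512d'$. Fano's inequality gives $\log|F|\le Cd'$.

By maximality, $K_0\subset F+\frac18(K_0-K_0)+\delta B$. Therefore $K_1\subset F-F+\frac12K_1+2\delta B$. Rescaling and iterating, every contraction image $Q$ of $K$ satisfies

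$$Q\subset F_m+2^{-m}Q+\tfrac15B,\qquad\log|F_m|\le Cd'm\qquad(m\ge1).\tag{3}$$

(a) Let $Y'\subset Q\cap rB$ be $1$-separated, and let $X\subset Q$ be maximal $3r$-separated. The $|X||Y'|$ sums $x+y$ are $1$-separated. They lie in

$$2Q\subset2F_m+2^{1-m}X+\big(6r2^{-m}+\tfrac25\big)B .$$

For $m=\lceil\log_260r\rceil$ the radius is at most $1/2$, so each of these balls contains at most one sum. Hence $|Y'|\le|F_m|\le(2r)^D$ for a suitable $D\le Cd'$. Applying this to $Q/s$ proves (a).

(b) Take $Q=K$ and $m=3$ in (3). From each translate that contains some $\pm v_i$, pick one such point, and let $I$ collect the indices. Then $K\subset K^\flat+\frac14K+\frac25B$. Comparing support functions gives $K\subset\frac43K^\flat+\frac8{15}B$. □

The next lemma uses subsets of maximal volume, a standard device; see Neumayer and Ullrich (2026) for a related bound.

**Lemma 2** (Core assets). *In the setting of Lemma 1, there is a set $A_0$ of at most $4D$ indices such that every $v_i$ is within $16\sqrt D$ of $\operatorname{span}\{v_j:j\in A_0\}$.*

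*Proof.* Put $m=2D$. We may assume $N>2m$. Let $V_j>0$ be the largest volume of a parallelepiped spanned by $j$ of the $v_i$. Take $2m$ vectors attaining $V_{2m}$, and let $\sigma_1\ge\dots\ge\sigma_{2m}$ be the singular values of their matrix.

The set $K$ contains an ellipsoid with semi-axes $\sigma_j/\sqrt{2m}$. If $\sigma_m\ge4\sqrt{2m}$, it contains an $m$-dimensional ball of radius $4$. That ball has a $1$-separated subset of at least $4^m>8^D$ points, a contradiction. So $\sigma_m<4\sqrt{2m}$.

Next, $\sigma_1^2\cdots\sigma_m^2$ is at most the sum of the principal $m\times m$ minors of the Gram matrix, hence at most $4^mV_m^2$. Thus $V_{2m}\le(16\sqrt D)^mV_m$, and $V_{j+1}\le16\sqrt D\,V_j$ for some $j\in[m,2m)$. Let $A_0$ attain $V_j$. □

**Unless stated otherwise, we apply Lemmas 1 and 2 with $t=T$ and $d'=d$.**

*Proof of Proposition 2.* Lemma 2 gives $G\rho_{4D}\le16\sqrt D\,\epsilon\le Cd/\sqrt T$, which proves the left inequality.

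For the right inequality we use the usual bound for least squares. For $n\ge1$ and $b\ge0$,

$$\omega(K_1\cap rB)\le r\sqrt n+b\ \text{ for all }r>0\quad\Longrightarrow\quad d\le C(n+b\sqrt T).\tag{4}$$

To see this, project $x+g/\sqrt T$ onto $K_0$, and let $h\in K_1$ be half the error. Then $|h|^2\le\langle g,h\rangle/\sqrt T$. With $Z=\sup_{K_1\cap rB}\langle g,\cdot\rangle$, it follows that $|h|\le\max\{r,Z/(r\sqrt T)\}$. By (F1),

$$\mathbb E|h|^2\le r^2+3n/T+2b^2/(r^2T).$$

Optimizing over $r$ gives (4).

Finally, split $K_1\cap rB$ along the span of the $l$ assets that define $\rho_l$. By (F1), the hypothesis of (4) holds with $n=l$ and $b=G\rho_l\sqrt{2\log2N}$. □

### B.2 Rounding

The following walk is related to balanced sampling (Deville and Tillé, 2004) and recombination (Hayakawa et al., 2022). It combines the exactness of Carathéodory's theorem with the variance bound of Maurey's sampling argument.

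**Lemma 3** (Rounding). *Given $w,a_1,\dots,a_m\in\mathbb R^N$ and an integer $j\ge1$, one can draw $\widetilde w$ such that*

$$\mathbb E\widetilde w=w,\qquad\|\widetilde w\|_0\le m+j+1,\qquad\|\widetilde w\|_1=\|w\|_1,\qquad a_s^\top\widetilde w=a_s^\top w\ \ (s\le m).$$

*Each nonzero $\widetilde w_i$ has the sign of $w_i$. Moreover, for every family of vectors $z_1,\dots,z_N$,*

$$\mathbb E\Big|\sum_i(\widetilde w_i-w_i)z_i\Big|^2\le\frac2j\,\|w\|_1^2\max_i|z_i|^2 .$$

*Proof.* After changing signs and scale, $w$ is a probability vector. Suppose the current vector $p$ has $n\ge m+j+2$ positive entries, and work on its support. Square roots and the product $\odot$ are entrywise.

Let $\Pi$ project onto the orthogonal complement of $\sqrt p$ and the vectors $\sqrt p\odot a_s$. Its trace is at least $n-m-1$. For each $i$ with $\Pi_{ii}>0$, put $\xi_i=\sqrt p\odot\Pi e_i$. Let $b_i$ be the largest $b$ for which both vectors $p\pm b\xi_i$ are nonnegative.

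Coordinate $i$ shows that $0<b_i\le\sqrt{p_i}/\Pi_{ii}$. By Cauchy–Schwarz,

$$\kappa^{-1}:=\sum_ib_i^{-2}\ge\sum_i\Pi_{ii}^2/p_i\ge(n-m-1)^2 .$$

Choose $i$ with probability $\kappa/b_i^2$, and move to $p\pm b_i\xi_i$ with a fair sign. The move has mean zero and preserves the total mass and the constraints. With probability at least $1/2$ it shrinks the support. Its covariance is

$$\kappa\operatorname{diag}(\sqrt p)\,\Pi\,\operatorname{diag}(\sqrt p)\preceq(n-m-1)^{-2}\operatorname{diag}(p).$$

Repeat until $n\le m+j+1$. The expected number of moves at each support size is at most two. By orthogonality of martingale increments, the required expectation is at most $\max_i|z_i|^2\sum_{q>j}2/q^2$. □

Let $u_i$ be the portfolio that holds one unit of asset $i$ and shorts its regression on the assets in $A_0$. Then $\|u_i\|_0\le4D+1$ and $G\|u_i\|_\Sigma\le16\sqrt D\,\epsilon$.

Apply Lemma 3 to any $w$ with $\|w\|_1\le G$, using the constraints $\Sigma e_s$ for $s\in A_0$. The error is uncorrelated with the core assets, so $\widetilde w-w=\sum_i(\widetilde w_i-w_i)u_i$. Hence

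$$\|\widetilde w\|_0\le4D+j+1,\qquad\mathbb E\|\widetilde w-w\|_\Sigma^2\le\frac{512D\epsilon^2}{j}\le\frac{Cd^2}{Tj}.\tag{5}$$

### B.3 Local Widths

Suppose $K$ has complexity $D$ and $r\ge1$. A maximal $1$-separated subset of any $Y\subset K\cap rB$ has width at most $Cr\sqrt D$, by Dudley's bound. Approximating each point of $Y$ by this subset gives

$$\omega(Y)\le Cr\sqrt D+\sqrt{2\log|Y|}\quad\text{if $Y$ is finite},\tag{6}$$

$$\omega(K\cap rB)\le Cr\sqrt D+2\omega(K\cap B)\quad\text{if $K$ is symmetric and convex}.\tag{7}$$

We also need a truncation principle. For a finite set $Z$, let $Z^b=\{0\}\cup\{z\min(1,b/|z|):z\in Z\}$. Then

$$x=\mathbb Ey,\quad y\in Z,\quad\mathbb E|y|^2\le b^2\quad\Longrightarrow\quad x\in2\operatorname{conv}Z^b.\tag{8}$$

Indeed, suppose $\langle a,x\rangle=1$. Then $\mathbb E[\langle a,y\rangle-|y|^2/(2b^2)]\ge\frac12$. So some $z\in Z$ has $\langle a,z\rangle\ge\frac12(1+|z|^2/b^2)\ge\max\{\frac12,|z|/b\}$. The truncation of $z$ has inner product at least $\frac12$ with $a$. Comparing support functions proves (8).

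The next lemma adapts Pisier's bound for the Gaussian projection (Pisier, 1989, Chapter 2).

**Lemma 4** (The average face). *Let $Q$ be a symmetric polytope with $\omega(Q\cap rB)\le r\sqrt n$, where $r,n\ge1$. There is a random face of $Q$ with the following property. Let $\Pi$ be the orthogonal projection onto the linear space parallel to the face, and put $\bar\Pi=\mathbb E\Pi$. Then $\operatorname{tr}\bar\Pi\le3n$, and for every integer $m\ge1$,*

$$\omega\big((I-\bar\Pi)(Q\cap2^mB)\big)\le10\,mr\sqrt n .$$

*Proof.* Put $\lambda=\sqrt n/r$. Let $f(g)$ be the point of $\lambda Q$ nearest to $g$, and let $u(g)=g-f(g)$. Almost everywhere, the Jacobian of $f$ is the projection $\Pi$ associated with the smallest face containing $f(g)$; see Meyer and Woodroofe (2000). Gaussian integration by parts gives $\bar\Pi=\mathbb E[f(g)g^\top]$.

Write $h_Q$ for the support function of $Q$. Optimality of $f$ gives $\lambda h_Q(u)=\langle u,f\rangle$, so

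$$\langle g,f\rangle=|f|^2+\lambda h_Q(u).$$

Let $Z$ be the supremum of $\langle g,\cdot\rangle$ over $\lambda Q\cap\sqrt nB$. Then $\mathbb EZ\le n$ and $\mathbb EZ^2\le2n^2$. From $|f|^2\le\langle g,f\rangle\le Z\max\{1,|f|/\sqrt n\}$ we get $\langle g,f\rangle\le Z+Z^2/n$. Therefore

$$\operatorname{tr}\bar\Pi\le3n,\qquad\mathbb E|f|^2\le3n,\qquad\mathbb Eh_Q(u)\le3r\sqrt n .$$

Bernstein's inequality states that $|p'(0)|\le2m\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $m$. By Hahn–Banach, there is a signed measure $\nu$ on this interval, of total variation at most $2m$, such that $\int p\,d\nu=p'(0)$ for these polynomials. With $g'$ an independent copy of $g$, define

$$O\phi(g)=\int\mathbb E_{g'}\phi\big(sg+\sqrt{1-s^2}\,g'\big)\,d\nu(s).$$

This operator multiplies the Hermite component of degree $j$ by $\int s^jd\nu$. The multiplier is $1$ for $j=1$ and $0$ for other $j\le m$. For $j>m$ it is at most $2m2^{-m}$ in absolute value.

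Thus $Of=\bar\Pi g+e$ with $\mathbb E|e|\le2m2^{-m}\sqrt{3n}$, and $(I-\bar\Pi)g=Ou+e$. Since $h_Q$ is a seminorm, $\mathbb Eh_Q(Ou)\le2m\,\mathbb Eh_Q(u)$. The required width is at most $\mathbb Eh_Q(Ou)+2^m\mathbb E|e|\le10mr\sqrt n$. □

The following estimate is a local form of the geometric lemma of Milman and Szarek (2000). We include a proof of the version we need.

**Lemma 5** (Local width). *Let $K'$ have complexity $D$ and be the convex hull of a symmetric set of at most $e^L$ vectors of norm at most $16\sqrt D$, where $1\le L\le D$. Put $J=\lceil\log_2(17\sqrt L)\rceil$. Then $\omega(K'\cap B)\le CJ^5\sqrt D$.*

*Proof. Step 1: reducing the radius.* Write $x\in K'\cap B$ as the mean of a random vertex, and average $\lceil D/L\rceil$ independent copies. The average has second moment at most $1+256L\le4^J$. It takes values in a symmetric set of at most $e^{2D}$ points that does not depend on $x$. By (8), there is a symmetric set $S\subset K'\cap2^JB$ with $\log|S|\le CD$ such that $Q=\operatorname{conv}S$ satisfies $K'\cap B\subset2(Q\cap B)$.

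Define $r$ by $\omega(Q\cap B)=r\sqrt D$. We must show that $r\le CJ^5$, and we may assume $r\ge1$.

*Step 2: removing a subspace.* By (7), $\omega(Q\cap rB)\le Cr\sqrt D$. Apply Lemma 4 with $n=CD$ and $m=J$. Let $E$ be spanned by the eigenvectors of $\bar\Pi$ with eigenvalue above $1/2$, and put $P=P_{E^\perp}$. Then $\dim E\le CD$. Also, $P$ is $I-\bar\Pi$ followed by a map of norm at most $2$. Hence

$$\omega(PQ)\le CJr\sqrt D,\qquad r\sqrt D\le C\sqrt D+\omega(PQ\cap B).\tag{9}$$

*Step 3: sampling each scale separately.* Put $S_{-1}=PS$ and $S_J=\{0\}$. For $0\le j<J$, let $S_j$ be a maximal $2^j$-separated subset of $PS$. By Sudakov's bound and (9),

$$\log|S_j|\le CD\min\{1,J^2r^24^{-j}\}\qquad(-1\le j\le J).$$

Move $y\in PS$ successively to a nearest point of $S_0,S_1,\dots,S_J$. This writes $y=\sum_{j=0}^J\delta_j(y)$. Here $\delta_j\in2PQ$, $|\delta_j|\le2^j$, and $\delta_j$ takes at most $|S_{j-1}|$ values.

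Let $x=\mathbb Ey\in PQ\cap B$, with $y$ random in $PS$. For each $j$, average $\lceil4^j/r\rceil$ independent copies of $\delta_j(y)$, independently across $j$. Let $\widetilde y$ be the sum of these averages. Then $\mathbb E\widetilde y=x$ and $\mathbb E|\widetilde y|^2\le b^2:=1+(J+1)r$.

The vector $\widetilde y$ lies in a set $Z\subset(2J+2)PQ$ that does not depend on $x$, and

$$\log|Z|\le\sum_{j=0}^J(1+4^j/r)\log|S_{j-1}|\le CJ^3rD .$$

The set $Z^b/(2J+2)$ lies in $PQ\cap\sqrt rB$. So (8) and (6) give $\omega(PQ\cap B)\le CJ^{5/2}\sqrt{rD}$. By (9), $r\le C+CJ^{5/2}\sqrt r$, and hence $r\le CJ^5$. □

### B.4 The Frontier

The next lemma is the main step. It shows that hedging with a few assets turns the local bound of Lemma 1 into a global one. Iteration over rapidly shrinking radii also appears in Artstein et al. (2004).

**Lemma 6** (Hedging with few assets). *There is a set $A_1$ of at most $CD\ell_N$ indices such that the projection of $K$ orthogonal to $\{v_i:i\in A_1\}$ is covered by $e^{CD\ell_N}$ balls of radius $5$.*

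*Proof.* Put $L=\max\{1,\log(2|I|)\}$ and define $J$ as in Lemma 5. Then $J\ge5$ and $\log J\le C\ell_N$.

We enlarge $A_0$ in rounds. At any stage, let $P$ project orthogonally to the chosen vectors, and put $Q=PK^\flat$. By Lemmas 1 and 2, Lemma 5 applies to $Q$. Together with (7), it gives

$$\omega(Q\cap J^5B)\le CJ^5\sqrt D.\tag{10}$$

Initially $\omega(Q)\le16\sqrt{2DL}$. By Sudakov's bound, $e^{CD}$ balls of radius $2^J$ cover $Q$.

*One round.* Suppose $n_0$ balls of radius $M\in[J^{24},2^J]$ cover $Q$. Then $n_0$ translates of $2X$ cover $Q$, where $X=Q\cap MB$. By (10) and Lemma 4,

$$\operatorname{tr}\bar\Pi\le CD,\qquad\omega\big((I-\bar\Pi)X\big)\le CJ^6\sqrt D .$$

Put $\eta=M^{-1/2}$. Let $E$ be spanned by the eigenvectors of $\bar\Pi$ with eigenvalue at least $1-\eta$. Then $\dim E\le CD$ and $\omega(P_{E^\perp}X)\le CJ^6\sqrt D/\eta$. Moreover,

$$\mathbb E\operatorname{rank}\Pi\le CD,\qquad\mathbb E\|(I-\Pi)P_E\|_F^2=\operatorname{tr}\big(P_E(I-\bar\Pi)\big)\le C\eta D .$$

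By Markov's inequality, a single face satisfies both bounds with larger constants. The space parallel to this face lies in the span of at most $CD$ of its vertices, each of the form $\pm Pv_i$.

Add those indices, and let $P'$ be the new projection. Then $P'P=P'$ and $P'=P'(I-\Pi)$. Therefore

$$\omega(P'X)\le\omega(P_{E^\perp}X)+M\|(I-\Pi)P_E\|_F\le C\big(J^6M^{1/2}+M^{3/4}\big)\sqrt D\le CM^{3/4}\sqrt D .$$

By Sudakov's bound, $n_0e^{CD}$ balls of radius $M^{3/4}$ cover $P'K^\flat$.

*Conclusion.* Each round multiplies $\log M$ by $3/4$. After at most $C\log J$ rounds we have $1\le M<J^{24}$. By the complexity bound, $(2M)^D\le e^{CD\log J}$ unit balls then cover $X$. So $e^{CD\log J}$ balls of radius $2$ cover $PK^\flat$. Finally, $PK\subset2PK^\flat+B$. □

*Proof of Theorem 1.* The lower bound follows from Proposition 1(a) and $\Phi^*\ge1/T$.

For the upper bound, let $P$ be the projection in Lemma 6. For each covering ball that meets $PK$, choose $x_0\in K$ with $Px_0$ in the ball. By (5) with $j=512D$, some combination $\widetilde x$ of at most $CD$ of the $v_i$ is within distance $1$ of $x_0$. Put the union of its support and $A_1$ on the menu.

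Every $x\in K$ satisfies $|P(x-\widetilde x)|\le11$ for one of these $\widetilde x$. Hence $x$ is within $11$ of the span of the corresponding menu member. By (1), $\Delta(\mathcal A)\le121\epsilon^2\le Cd/T$. Lemma 6 bounds $k(\mathcal A)$ and $\log|\mathcal A|$. □

*Proof of Theorem 2.* By Theorem 1, it suffices to treat large $N$. Let $n=2^J$ be the largest power of two with $n4^n\le N$. Then $\log N\le Cn$ and $\log J\ge c\ell_N$.

*Step 1: nested sectors.* Take $n$ disjoint trees of depth $J$, in which each node of depth $j-1$ has $2^{2^j}$ children. There are at most $n4^{2^j}$ nodes of depth $j$. Attach orthonormal vectors $e_\nu$ to the nodes, and put $\tau_j=2^j/n$. For a leaf $i$ whose path visits $\nu_1,\dots,\nu_J$ below the root, define

$$z_i=\sum_{j=1}^J\tau_j^{-1/2}e_{\nu_j}.$$

Add further orthonormal vectors to obtain $N$ linearly independent vectors $z_i$. Let $Q=\operatorname{conv}\{\pm z_i\}$.

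In each tree, descend by always choosing the child with the largest $\langle g,e_\nu\rangle$. The average of the $n$ resulting vectors has squared norm $\sum_j2^{-j}\le1$. Its expected inner product with $g$ is at least $c\sum_j\tau_j^{-1/2}2^{j/2}$. Thus

$$\omega(Q\cap B)\ge cJ\sqrt n .\tag{11}$$

*Step 2: $e^{Cn}$ balls of radius $5$ cover $Q$.* Consider nonnegative weights $w_i$ on the leaves, with sum at most one. For a node $\nu$ of depth $j\ge1$, let $p_\nu$ be the total weight of its leaves and put $y_\nu=p_\nu/\tau_j$. The $\nu$-th coordinate of $\sum_iw_iz_i$ is $\tau_j^{1/2}y_\nu$. Along any path, $y_\nu$ at least halves at each step.

Replace $y_\nu$ by $q_\nu=\lfloor y_\nu\rfloor$. The squared error is at most

$$\sum_\nu p_\nu\min\{y_\nu,1/y_\nu\}=\sum_iw_i\sum_{\nu\text{ on the path to }i}\min\{y_\nu,1/y_\nu\}\le4 .$$

Writing $j(\nu)$ for the depth, the same summation along paths gives

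$$\sum_\nu2^{j(\nu)}\sqrt{q_\nu}\le n\sum_{\nu:\,y_\nu\ge1}p_\nu y_\nu^{-1/2}\le4n .$$

The number of nonnegative integer vectors satisfying this bound is at most

$$e^{8n}\prod_\nu\sum_{q\ge0}e^{-2\cdot2^{j(\nu)}\sqrt q}\le\exp\Big(8n+Cn\sum_j(4/e^2)^{2^j}\Big)\le e^{Cn}.$$

Every point of $Q$ is a difference of two such combinations plus a vector of norm at most one. This proves the claim.

*Step 3: common factors.* Let $\Gamma$ have $n$ rows and independent $\mathcal N(0,1/n)$ entries. Let $P_A$ project onto $\operatorname{span}\{z_i:i\in A\}$. With positive probability,

$$\Gamma(Q\cap B)\supset cJB\qquad\text{and}\qquad\|\Gamma P_A\|_F^2\le C|A|\ \text{ for all }A.\tag{12}$$

The first event has probability at least $3/4$ by (11) and (F4). The second does too, by a union bound: $n\|\Gamma P_A\|_F^2$ is $\chi^2_{n|A|}$, and there are at most $e^{Cns}$ sets of size $s$.

Fix such a $\Gamma$, and let $\Sigma$ be the Gram matrix of the vectors $G^{-1}\sqrt{n/T}\,(\Gamma z_i,z_i)$. In units of $\sqrt{n/T}$, the parameter set is $\{(\Gamma z,z):z\in Q\}$, and the noise has variance $1/n$ per coordinate. Independent noise can be added in the directions orthogonal to its span.

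Estimate the first block by its observation, and the second by the nearest center from Step 2. The risks are $1$ and at most $C$. Hence $d\le Cn$.

*Step 4: every menu is costly.* Suppose $\Phi(\mathcal A)\le un/T$ with $u\ge1$. For each $z\in Q\cap B$ there are $A\in\mathcal A$ and $z'$ in the range of $P_A$ with $|z-z'|\le\sqrt u$ and $|\Gamma z-\Gamma z'|\le\sqrt u$. So $|z'|\le2\sqrt u$, and

$$\Gamma z\in2\sqrt u\,(\Gamma P_AB+B)\subset\sqrt{8u}\,\big(I+\Gamma P_A\Gamma^\top\big)^{1/2}B .$$

We have $|A|\le un$. By (12) and the inequality of arithmetic and geometric means, this ellipsoid has at most $(Cu)^n$ times the volume of $B$. At most $e^{un}$ such ellipsoids cover $cJB$. Thus $cJ\le Cue^u$, which forces $u\ge c\log J$. Hence $\Phi^*\ge cn\log J/T\ge c\ell_Nd/T$. □

### B.5 Holdings and Feasible Rules

*Proof of Theorem 3.* (a) Projection onto $\mathcal W$ in the norm $\|\cdot\|_\Sigma$ does not increase the loss, so we may restrict attention to rules with values in $\mathcal W$. Round such a rule by (5), with $j=k-4D-1\ge k/2$. The rounding is conditionally unbiased, so

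$$\mathbb E\mathcal L(\widetilde w)=\mathbb E\mathcal L(\widehat w)+\mathbb E\|\widetilde w-\widehat w\|_\Sigma^2 .\tag{13}$$

The claim follows from (5).

(b) Let $\Delta$ be the efficiency loss of the menu of all $k$-subsets, so that $R_{T,k}\ge\Delta$. Put $n=k\log2N\le cd$. Proposition 1(a) gives $1+tR_t\le C(t\Delta+n)$ for all $t$. Taking $t=T$ shows that $\Delta>0$.

Apply Lemmas 1 and 2 with $t=n/\Delta$ and $d'=Cn$. Then $\epsilon^2\asymp\Delta$, $D\asymp n$ and $D\ge\log2N$. Lemma 5 applies to the projection of $K$ orthogonal to the core assets, with $J\le C\log\log16N$. The core spans at most $4D$ dimensions, so $\omega(K\cap B)\le CJ^5\sqrt D$. By (7),

$$\omega(K_1\cap rB)\le C\big(r+J^5\sqrt\Delta\big)\sqrt n\qquad\text{for all }r>0 .$$

Now (4) yields $d\le C(n+J^5\sqrt{Tn\Delta})$. Since $n\le cd$, we get $\Delta\ge cd^2/(TnJ^{10})$. □

*Proof of Theorem 4.* Apply Lemma 3 with $a_s=r_s$ for $s\le m$ and $j=k-m-1\ge k/3$. The expected number of moves is at most $2N$, and each requires one orthogonal projection.

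The error $h=\widetilde w-\widehat w$ is orthogonal to $r_1,\dots,r_m$. Taking orthonormal contrasts of these returns removes $\mu$. Thus $\Omega\Sigma^{1/2}h=0$, where $\Omega$ is an $(m-1)\times N$ standard Gaussian matrix. We proceed as in the analysis of randomized range finders (Halko et al., 2011).

Let the columns of $U$ be an orthonormal basis of $\operatorname{span}\{v_i:i\in A_0\}$. Put $z_i=\Sigma^{1/2}u_i$, so that $U^\top z_i=0$ and $G|z_i|\le Cd/\sqrt T$. Write $\Sigma^{1/2}h=Ub+\sum_ih_iz_i$, and solve $\Omega\Sigma^{1/2}h=0$ for $b$. With $(\Omega U)^+$ the pseudoinverse,

$$\Sigma^{1/2}h=\sum_ih_iz_i',\qquad z_i'=z_i-U(\Omega U)^+\Omega z_i .$$

The vectors $\Omega z_i$ are independent of $\Omega U$. Given $\Omega U$, the vector $(\Omega U)^+\Omega z_i$ is centered Gaussian with covariance $|z_i|^2(U^\top\Omega^\top\Omega U)^{-1}$. By (F3) and (F5),

$$\mathbb E\max_i|z_i'|^2\le C\Big(1+\frac{D+\log N}{m}\Big)\max_i|z_i|^2\le\frac{Cd^2}{G^2T}.$$

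The variance bound in Lemma 3 holds for every family of vectors. Conditionally on the data and $\widehat w$, it therefore applies to the $z_i'$. So $\mathbb E\|h\|_\Sigma^2\le Cd^2/(Tk)$, and (13) completes the proof. □

*Proof of Theorem 5.* We transfer a norm comparison from sparse to dense portfolios, in the manner of Oliveira (2016). Put $k_0=T\Phi^*\ge cd$, and let $C_1$ be a large constant chosen below. By (F3) and a union bound, with probability at least $1-e^{-x}$,

$$\tfrac12\|h\|_\Sigma^2\le\|h\|_{\widehat\Sigma_1}^2\le2\|h\|_\Sigma^2\qquad\text{whenever }\|h\|_0\le2C_1k_0 .\tag{14}$$

Work on this event. Round $w\in\mathcal W$ as in (5), with $j=D$. The portfolios $u_i$ are covered by (14). So Lemma 3 gives $\mathbb E\|\widetilde w-w\|^2\le Cd/T$ for both $\Sigma$ and $\widehat\Sigma_1$.

Let $\|w'\|_0\le C_1k_0$. Then $\widetilde w-w'$ is covered by (14). For either matrix, unbiasedness gives

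$$\mathbb E\|\widetilde w-w'\|^2=\|w-w'\|^2+\mathbb E\|\widetilde w-w\|^2 .$$

Hence each of $\|w-w'\|_\Sigma^2$ and $\|w-w'\|_{\widehat\Sigma_1}^2$ is at most twice the other plus $Cd/T$. The same comparison holds for the true and estimated efficiency losses of every menu with $k(\mathcal A)\le C_1k_0$.

Apply this to the menu that attains $\Phi^*$. The estimated criterion then has minimum at most $C_2\Phi^*$, where $C_2$ does not depend on $C_1$. So $k(\widehat{\mathcal A})\le C_2k_0$. Taking $C_1\ge C_2$ and applying the comparison in the other direction gives $\Phi(\widehat{\mathcal A})\le C\Phi^*$.

The second half of the sample is independent of $\widehat{\mathcal A}$. Proposition 1(b), Theorem 1 and (1) complete the proof. □
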